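# Direct Search Based on Uniform Directions Follows the Gradient Flow of a Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct search based on probabilistic descent polls a few random directions and accepts a step if it yields sufficient decrease. Its theory tells how fast the gradient becomes small. It does not tell which path the iterates take, or which minimizer is selected when there are many.

We answer these questions for convex functions that are bounded below, when the directions are uniform on the sphere, polling is opportunistic, and the forcing function is $c\alpha^2/2$. The entire sequence of iterates stays close to one deterministic curve, the gradient flow from the starting point. With $m$ directions, initial step size $\alpha_0$, initial optimality gap $\Delta$, and fixed step size factors, the distance never exceeds $\mathcal{O}(\sqrt{m(\alpha_0^2+\Delta/c)})$, with probability at least $1-\mathrm{e}^{-8n}$ in dimension $n$. This radius does not depend on the dimension, the number of iterations, or the smoothness and conditioning of the function. The order $\sqrt{\Delta/c}$ is attained. For polling along two opposite directions with expanding, capped step sizes, no other symmetric distribution satisfies such a bound.

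If the gradient is also Lipschitz continuous and the usual probabilistic descent condition holds, the iterates converge almost surely to a minimizer whenever one exists, and the limit obeys the same distance bound to the limit of the flow. In this setting we also obtain a complexity bound of order $n/\epsilon$ in which the initial distance to a minimizer replaces the size of the level set, and convergence to the maximum-margin direction in separable logistic regression.

**Keywords:** Derivative-free optimization, direct-search methods, probabilistic descent, convexity, gradient flow, implicit bias.

## 1 Introduction

Gratton, Royer, Vicente, and Zhang [10] showed that direct search can dispense with positive spanning sets. It suffices that, with a large enough probability given the past, some polling direction makes an angle with the negative gradient that is uniformly smaller than a right angle. Their main examples are a few independent directions uniform on the unit sphere, and one such direction together with its opposite. The theory uses only the angle condition, which many other distributions satisfy as well.

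We ask what uniform directions provide beyond probabilistic descent, and in particular whether they determine *where* the iterates go. There are reasons to doubt it. The algorithm sees only whether a trial point belongs to a sublevel set, so an accepted step may lead away from every minimizer. The step size grows until polling fails, so nothing keeps it small relative to the curvature of the level sets. Finally, sufficient decrease bounds $\sum_k\alpha_k^2$ but gives no bound on $\sum_k\alpha_k$, so a slight bias in the accepted steps could carry the iterates far away.

For convex functions this does not happen. Let $\Gamma(\ell)$ be the point at which the gradient flow from $x_0$ has function value $\ell$, and let $V$ be the bound on $\sum_k\alpha_k^2$ supplied by [10, Lemma 4.1] for a quadratic forcing function. We prove that opportunistic polling along $m$ uniform directions gives

$$\mathbb{P}\left(\sup_{k\ge0}\|X_k-\Gamma(f(X_k))\|>r\sqrt{mV}\right)\;\le\;\mathrm{e}^{-nr^2/40}\qquad(r\ge18)$$

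for every convex $f:\mathbb{R}^n\to\mathbb{R}$ that is bounded below, smooth or not. The curve $\Gamma$ may have infinite length, and the bound holds along all of it.

The proof uses no Taylor expansion. The divergence theorem, applied to the part of a sublevel set inside the polling ball, shows that the expected squared distance to any point of that set grows by only $\mathcal{O}(\alpha_k^2)$, however remote the point is. Because of sufficient decrease, $\Gamma(f(X_k))$ lies outside the relevant set, and moving it inside can be expensive in a single iteration. We show that these costs cancel between iterations with comparable step sizes.

Random search has been related to gradient dynamics before, in limits of small mutations or small learning rates [1, 19]. Comparisons with the flow over an infinite horizon are classical for proximal iterations with square-summable parameters [16], which rely on subgradient information. The selection of minimizers by finite-difference methods was studied in [20]. We know of no earlier bound, uniform in time, between direct search and the gradient flow on general convex functions. Huang and Zhang [11] proved that with too few uniform directions the iterates may converge to a non-stationary point of a convex function. Our bound covers that regime too, and places such points near the flow.

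The result also improves the convex complexity theory. The $\mathcal{O}(1/\epsilon)$ analyses of deterministic direct search [7, 13], of probabilistic direct search [8], and of the stochastic three points method [2] control the distance to the solution set through the size of the initial level set. That size can be arbitrarily larger than the initial distance, or infinite. Bounds in terms of the initial distance are known for random finite-difference methods [15], and we obtain one for the algorithm of [10].

Section 2 describes the algorithm and the flow, and Section 3 proves the distance bound. Section 4 derives the convergence of the iterates and the global rate for smooth functions. Section 5 shows that the radius has the right order and that uniformity is needed. Section 6 lists some open issues.

## 2 Direct search and the gradient flow

### 2.1 The algorithm and its polling directions

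We study [10, Algorithm 2.1] with a quadratic forcing function.

**Algorithm 2.1 (Direct search)** *The data are $x_0\in\mathbb{R}^n$, $0<\alpha_0<\alpha_{\max}\le\infty$, $0<\theta<1\le\gamma$, and $\rho(\alpha)=c\alpha^2/2$ with $c>0$. For $k=0,1,\dots$:*

1. *Examine in order the unit vectors $d$ of a finite list $D_k$, until one satisfies $f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)$.*
2. *If there is one, the iteration is successful: $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. If there is none, $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.*

Random lists and iterates are written $\mathfrak{D}_k$ and $X_k$. For other quantities we use the same symbol for a random variable and its realization. We let $\mathcal{F}_k$ be the sigma-algebra generated by $\mathfrak{D}_0,\dots,\mathfrak{D}_{k-1}$, and $\sigma$ the uniform probability measure on the unit sphere.

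**Assumption 2.1** *The function $f:\mathbb{R}^n\to\mathbb{R}$ is convex and $f_{\rm low}=\inf f>-\infty$.*

**Assumption 2.2** *The lists $\mathfrak{D}_k$ are independent and identically distributed, and are of one of two types.*

- *Independent polling: $\mathfrak{D}_k$ consists of $m$ independent vectors with law $\sigma$, examined in the order drawn.*
- *Paired polling: $\mathfrak{D}_k=(\mathfrak{d}_k,-\mathfrak{d}_k)$, where $\mathfrak{d}_k$ has law $\sigma$. In this case we set $m=2$.*

Both assumptions are in force throughout, except that Subsection 5.2 replaces $\sigma$ by another law. Define

$$\Delta=f(x_0)-f_{\rm low},\qquad V=\frac{\alpha_0^2+2\gamma^2\Delta/c}{1-\theta^2}. \tag{1}$$

The next lemma is the quadratic case of [10, Lemma 4.1]. We include a proof to show that no smoothness is involved.

**Lemma 2.1** *Every realization of Algorithm 2.1 satisfies $\sum_{k\ge0}\alpha_k^2\le V$.*

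**Proof.** Whether or not iteration $k$ succeeds, $\alpha_{k+1}^2\le\theta^2\alpha_k^2+(2\gamma^2/c)[f(x_k)-f(x_{k+1})]$. Summation gives $(1-\theta^2)\sum_{k\le K}\alpha_k^2\le\alpha_0^2+2\gamma^2\Delta/c$ for every $K$. □

### 2.2 The flow parametrized by function values

We use the following facts from [3, Chapter III]. There is a unique Lipschitz curve $y:[0,\infty)\to\mathbb{R}^n$ with $y(0)=x_0$ and $-y'(t)\in\partial f(y(t))$ almost everywhere. We call it the gradient flow. Its right derivative exists at every $t$ and is the negative of the shortest subgradient at $y(t)$. The norm $s(t)$ of this derivative is non-increasing. The function $f\circ y$ is locally Lipschitz, and for every $z\in\mathbb{R}^n$ and almost every $t$,

$$\frac{d}{dt}f(y(t))=-s(t)^2,\qquad \frac{d}{dt}\|y(t)-z\|^2\le2[f(z)-f(y(t))]. \tag{2}$$

It follows that $f(y(t))\to f_{\rm low}$. If $f$ has a minimizer, then $y(t)$ converges to a minimizer $y_\infty$ [4].

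For $\ell\in(f_{\rm low},f(x_0)]$, let $t_\ell$ be the unique time with $f(y(t_\ell))=\ell$, and put $\Gamma(\ell)=y(t_\ell)$. If the infimum is attained, put also $\Gamma(f_{\rm low})=y_\infty$. Then $\Gamma$ is continuous, and (2) gives

$$\|z-\Gamma(\ell')\|\le\|z-\Gamma(\ell)\|\qquad\text{whenever } f(z)\le\ell'\le\ell\le f(x_0). \tag{3}$$

This parametrization views the flow as a sweeping process [14] driven by the sublevel sets, and (3) is the property behind the self-contractedness of gradient orbits [6].

The quantities to be bounded are

$$e_k=\|X_k-\Gamma(f(X_k))\|,\qquad \mathcal{E}=\sup_{k\ge0}e_k .$$

Note that $e_0=0$.

## 3 A global bound on the distance to the flow

When $f(x_k)-\rho(\alpha_k)>f_{\rm low}$, define

$$w_k=\Gamma\big(f(x_k)-\rho(\alpha_k)\big).$$

This is the point where the flow enters the set of acceptable trial points. For a successful iteration, let

$$\xi_k=\|x_{k+1}-w_k\|^2-\|x_k-w_k\|^2,\qquad L_k=\|x_k-w_k\|^2-e_k^2,$$

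and for an unsuccessful one let $\xi_k=L_k=0$. After a success, (3) gives $e_{k+1}\le\|x_{k+1}-w_k\|$. Hence, in all cases,

$$e_{k+1}^2\le e_k^2+L_k+\xi_k. \tag{4}$$

Subsection 3.1 bounds the sum of the $L_k$ for every realization. The distribution of the directions enters only in Subsection 3.2, through $\xi_k$.

### 3.1 Analysis of an arbitrary realization

**Lemma 3.1** *Let $\|x^+-x\|=\alpha$, $\ell=f(x)\le f(x_0)$, and $\ell'=\ell-\rho(\alpha)>f(x^+)$. Put $u=\Gamma(\ell)$, $w=\Gamma(\ell')$, and $e=\|x-u\|$. Then*

$$\|x-w\|\le e+2\alpha \tag{5}$$

*and*

$$\|x-w\|^2-e^2\;\le\;2\alpha\min\left\{\frac{\rho(\alpha)}{s(t_{\ell'})},\,2(e+\alpha)\right\}-\left(\frac{\rho(\alpha)}{s(t_\ell)}\right)^2. \tag{6}$$

**Proof.** Since $w$ is not a minimizer, $0<s(t_{\ell'})\le s(t)\le s(t_\ell)$ on $[t_\ell,t_{\ell'}]$. Using (2) with $z=x^+$, we obtain

$$\begin{aligned}\|x^+-w\|^2-\|x^+-u\|^2&\le-2\int_{t_\ell}^{t_{\ell'}}[f(y(t))-\ell']\,dt\\ &\le-\frac{2}{s(t_\ell)^2}\int_{t_\ell}^{t_{\ell'}}[f(y(t))-\ell']\,s(t)^2\,dt=-\left(\frac{\rho(\alpha)}{s(t_\ell)}\right)^2.\end{aligned} \tag{7}$$

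In particular, $\|x^+-w\|\le\|x^+-u\|\le e+\alpha$. This proves (5), and also $\|w-u\|\le2(e+\alpha)$. Moreover,

$$\|w-u\|\le\int_{t_\ell}^{t_{\ell'}}s(t)\,dt\le\frac1{s(t_{\ell'})}\int_{t_\ell}^{t_{\ell'}}s(t)^2\,dt=\frac{\rho(\alpha)}{s(t_{\ell'})}.$$

Inequality (6) follows from (7), the two bounds on $\|w-u\|$, and the identity

$$\|x-w\|^2-\|x-u\|^2=\|x^+-w\|^2-\|x^+-u\|^2+2(x^+-x)^\top(w-u).\qquad\square$$

The positive term in (6) can be much larger than $\alpha^2$ only if the flow is slow at level $\ell'$. The flow never speeds up, so the negative term is then large at the next success with a similar step size. The following lemma pairs these two terms.

**Lemma 3.2** *For every realization and every $K\ge1$,*

$$\sum_{k<K}L_k\;\le\;16V+8\sqrt V\,\max_{k<K}e_k .$$

**Proof.** Write $\bar e=\max_{k<K}e_k$. For a successful iteration $k$, let $s_k$ and $s_k'$ be the speeds of the flow at the levels $f(x_k)$ and $f(x_k)-\rho(\alpha_k)$. By (6), $L_k\le P_k-Q_k$, where

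$$P_k=2\alpha_k\min\{\rho(\alpha_k)/s_k',\,2(e_k+\alpha_k)\},\qquad Q_k=(\rho(\alpha_k)/s_k)^2.$$

By Lemma 2.1, the successful iterations $k<K$ are partitioned into the classes

$$I_j=\{k<K:\ k\text{ is successful and }2^{-j-1}\sqrt V<\alpha_k\le2^{-j}\sqrt V\},\qquad j\ge0.$$

Let $k<l$ be consecutive elements of one class. Then $\rho(\alpha_l)\ge\rho(\alpha_k)/4$. Also $f(x_l)<f(x_k)-\rho(\alpha_k)$, so $s_l\le s_k'$. With $b=\rho(\alpha_k)/s_k'$, it follows that

$$P_k-Q_l\le2\alpha_kb-b^2/16\le16\alpha_k^2 .$$

If $k$ is the last element of $I_j$, we use instead $P_k\le4\cdot2^{-j}\sqrt V\,\bar e+4\alpha_k^2$. Discarding the term $-Q_k$ of the first element, we arrive at

$$\sum_{k\in I_j}L_k\le16\sum_{k\in I_j}\alpha_k^2+4\cdot2^{-j}\sqrt V\,\bar e .$$

It remains to sum over $j$ and apply Lemma 2.1. □

### 3.2 The distribution of an accepted step

The divergence theorem is the standard way to identify the mean of a spherical gradient estimator [9]. Here we apply it to a convex set and a radial vector field. The resulting bound does not depend on $\|x-z\|$.

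**Lemma 3.3** *Let $S\subset\mathbb{R}^n$ be open and convex, $x\notin S$, $z\in\overline S$, and $\alpha>0$. If $\Omega=\{d:\|d\|=1,\ x+\alpha d\in S\}$, then*

$$\int_\Omega d^\top(x-z)\,d\sigma(d)\le\frac\alpha2 .$$

**Proof.** We may assume that $\Omega\ne\emptyset$. Let $C$ be the intersection of $S$ with the open ball of center $x$ and radius $\alpha$. This set is nonempty, bounded, open, and convex, so the divergence theorem applies to it. Let $A_n$ be the area of the unit sphere. A hyperplane through $x$ leaves $S$ on one side, so $\operatorname{vol}(C)\le A_n\alpha^n/(2n)$.

The boundary of $C$ consists of $x+\alpha\Omega$ and a subset of $\partial S$. At $x+\alpha d$ with $d\in\Omega$, the outer unit normal is $d$. At almost every point $q$ of the second part, $C$ has a unique outer unit normal $N(q)$. Every outer normal to $S$ at $q$ is an outer normal to $C$, so $N(q)$ is an outer normal to $S$ and $N(q)^\top(q-z)\ge0$.

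The field $q\mapsto q-z$ has divergence $n$. Therefore

$$A_n\alpha^{n-1}\int_\Omega d^\top(x+\alpha d-z)\,d\sigma(d)\le n\operatorname{vol}(C)\le\frac{A_n\alpha^n}{2}.$$

The lemma follows because $d^\top(x-z)\le d^\top(x+\alpha d-z)$. □

At iteration $k$, let $S_k=\{x:f(x)<f(X_k)-\rho(\alpha_k)\}$, and let $\Omega_k$ be the set of unit vectors $d$ with $X_k+\alpha_kd\in S_k$. For every Borel subset $A$ of the sphere,

$$\mathbb{P}(\text{a direction in }A\text{ is accepted}\mid\mathcal{F}_k)=\beta_k\,\sigma(A\cap\Omega_k),\qquad 1\le\beta_k\le m. \tag{8}$$

For independent polling, this holds with $\beta_k=\sum_{i=0}^{m-1}(1-\sigma(\Omega_k))^i$. For paired polling it holds with $\beta_k=2$: since $S_k$ is convex and does not contain $X_k$, the sets $\Omega_k$ and $-\Omega_k$ are disjoint.

**Lemma 3.4** *For every $\lambda>0$ and $k\ge0$,*

$$\mathbb{E}\big(\mathrm{e}^{\lambda\xi_k}\mid\mathcal{F}_k\big)\le\exp\left[\lambda(m+1)\alpha_k^2+\frac{2m\lambda^2}{n}\alpha_k^2(e_k+2\alpha_k)^2\right].$$

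**Proof.** All expectations are conditional on $\mathcal{F}_k$. If $\Omega_k=\emptyset$, then $\xi_k=0$ and there is nothing to prove. Otherwise $w_k$ is defined, and it belongs to $\overline{S_k}$ by convexity. Moreover, (5) applied to any $x^+\in X_k+\alpha_k\Omega_k$ gives $\|X_k-w_k\|\le e_k+2\alpha_k$.

Let $W=2(X_{k+1}-X_k)^\top(X_k-w_k)$, so that $\xi_k\le W+\alpha_k^2$. By (8) and Lemma 3.3, $\mathbb{E}(W)\le m\alpha_k^2$.

A coordinate of a uniform unit vector has vanishing odd moments, and its moment of order $2j$ is $(2j-1)!!/[n(n+2)\cdots(n+2j-2)]\le(2j-1)!!/n^j$. Hence $\int\exp(d^\top v)\,d\sigma(d)\le\exp(\|v\|^2/(2n))$ for all $v$. The function $\phi(t)=\mathrm{e}^t-1-t$ is non-negative and vanishes at $0$, so (8) yields

$$\mathbb{E}\big(\phi(\lambda W)\big)\le m\int\phi\big(2\lambda\alpha_kd^\top(X_k-w_k)\big)\,d\sigma(d)\le m(\mathrm{e}^b-1)\le\mathrm{e}^{mb}-1,$$

where $b=2\lambda^2\alpha_k^2(e_k+2\alpha_k)^2/n$. Consequently,

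$$\mathbb{E}(\mathrm{e}^{\lambda W})\le\lambda m\alpha_k^2+\mathrm{e}^{mb}\le\exp(\lambda m\alpha_k^2+mb).$$

Multiplying by $\exp(\lambda\alpha_k^2)$ completes the proof. □

### 3.3 The distance bound

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, with $V$ given by (1), Algorithm 2.1 satisfies*

$$\mathbb{P}\big(\mathcal{E}>r\sqrt{mV}\big)\le\exp\left(-\frac{nr^2}{40}\right)\qquad\text{for every } r\ge18. \tag{9}$$

*In particular, $\mathcal{E}$ is almost surely finite and $\mathbb{E}(\mathcal{E}^2)\le325\,mV$.*

**Proof.** Let $R=r\sqrt{mV}$ and define the stopping time $T=\inf\{k:e_k>R\}\ge1$. On the event $\{T<\infty\}$, inequality (4) and Lemma 3.2 give

$$R^2<\sum_{k<T}\xi_k+16V+8\sqrt V R .$$

Since $r\ge18$, we have $(m+17)V+8\sqrt VR\le R^2/18+8R^2/18=R^2/2$. Thus

$$\sum_{k<T}\xi_k-(m+1)V>\frac{R^2}2\qquad\text{on }\{T<\infty\}. \tag{10}$$

For $k<T$ we have $e_k+2\alpha_k\le R+2\sqrt V\le10R/9$, and hence $2(e_k+2\alpha_k)^2\le5R^2/2$. By Lemma 3.4, for each $\lambda>0$,

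$$M_j=\exp\left(\sum_{k<\min\{j,T\}}\left[\lambda\xi_k-\lambda(m+1)\alpha_k^2-\frac{5m\lambda^2R^2}{2n}\alpha_k^2\right]\right)$$

is a non-negative supermartingale with $M_0=1$. Take $\lambda=n/(10mV)$. On $\{T<\infty\}$, inequality (10) and Lemma 2.1 imply

$$\ln M_T\ge\frac{\lambda R^2}2-\frac{5m\lambda^2R^2V}{2n}=\frac{nr^2}{20}-\frac{nr^2}{40}=\frac{nr^2}{40}.$$

The maximal inequality for non-negative supermartingales now gives (9). Integrating the tail, $\mathbb{E}(\mathcal{E}^2)/(mV)\le324+(40/n)\mathrm{e}^{-8.1n}\le325$. □

The theorem places no condition on $m$ in terms of $\gamma$ and $\theta$, and it holds whether or not the algorithm minimizes $f$.

Two further estimates follow from (3). First, $\|X_{k+1}-\Gamma(\ell)\|\le\mathcal{E}+\sqrt V$ whenever $f(X_{k+1})\le\ell\le f(X_k)$. The iterates therefore pass near every point of the flow whose level they reach. Second,

$$\|X_k-z\|\le\|x_0-z\|+\mathcal{E}\qquad\text{whenever } f(z)\le f(X_k). \tag{11}$$

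## 4 Global convergence and global rate for smooth convex functions

In this section we add the hypotheses under which the theory of [10] applies.

**Assumption 4.1** *The function $f$ has a $\nu$-Lipschitz gradient and $\gamma>1$. For independent polling, $m>\log_2(1-\ln\theta/\ln\gamma)$.*

Let $G_k=\nabla f(X_k)$ and $p_0=\ln(1/\theta)/\ln(\gamma/\theta)$. Let $Z_k$ be the indicator of the event that $-d^\top G_k\ge\kappa\|G_k\|$ for some $d\in\mathfrak{D}_k$. By [10, Corollary B.1, Section 7, and (52)], there are $p>p_0$ and $\tau>0$, depending only on $\gamma$ and $\theta$, such that $\mathbb{P}(Z_k=1\mid\mathcal{F}_k)\ge p$ when $\kappa=\tau/\sqrt n$. We fix these values and use three results from [10, Lemma 2.1, Theorem 3.1, and Lemma 4.4].

- **(F1)** If $Z_k=1$ and $\alpha_k<2\kappa\|G_k\|/(c+\nu)$, then iteration $k$ is successful.
- **(F2)** Almost surely, $\liminf_k\|G_k\|=0$.
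- **(F3)** If $0<\lambda<p$, then $\mathbb{P}(\sum_{l<k}Z_l\le\lambda k)\le\exp[-(p-\lambda)^2k/(2p)]$.

### 4.1 The limit of the iterates

**Theorem 4.1** *Under Assumptions 2.1, 2.2, and 4.1, $f(X_k)\to f_{\rm low}$ almost surely. If $f$ has a minimizer, then $X_k$ converges almost surely to a minimizer $X_\infty$, and*

$$\mathbb{P}\big(\|X_\infty-y_\infty\|>r\sqrt{mV}\big)\le\mathrm{e}^{-nr^2/40}\qquad(r\ge18).$$

**Proof.** Suppose that a realization with $\mathcal{E}<\infty$ has $\lim_kf(x_k)=\ell>f(z)$ for some $z$. By convexity and (11), $\|\nabla f(x_k)\|\ge(\ell-f(z))/(\|x_0-z\|+\mathcal{E})$ for all $k$. By (F2) and Theorem 3.1, this proves the first assertion.

For the second we use the standard quasi-Fejér argument [5]. Let $z$ be a minimizer. Then $z\in S_k$ whenever $S_k\neq\emptyset$, so (8) and Lemma 3.3 give

$$\mathbb{E}\big(\|X_{k+1}-z\|^2\mid\mathcal{F}_k\big)\le\|X_k-z\|^2+(m+1)\alpha_k^2 .$$

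Hence $\|X_k-z\|^2+(m+1)(V-\sum_{l<k}\alpha_l^2)$ is a non-negative supermartingale, and $\|X_k-z\|$ converges almost surely. With probability one this convergence holds for all $z$ in a countable dense set of minimizers, and then for all minimizers.

The sequence $\{X_k\}$ is therefore bounded. Any cluster point is a minimizer, and taking it as $z$ shows that the whole sequence converges to it. Finally, $\Gamma(f(X_k))\to y_\infty$, so $\|X_\infty-y_\infty\|\le\mathcal{E}$ and (9) applies. □

This gives the constant $c$ a geometric meaning. If $\alpha_0^2\le\Delta/c$, the limit lies within $\mathcal{O}(\sqrt{m\Delta/c})$ of $y_\infty$ with high probability. For linear least squares, for instance, $y_\infty$ is the solution nearest to $x_0$.

When there is no minimizer, the flow escapes to infinity and a bounded deviation does not affect its direction. Direct search thus inherits the maximum-margin bias of gradient methods [18], for every value of $c$.

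**Corollary 4.1** *Let $f(x)=\sum_{i=1}^N\ln(1+\exp(-a_i^\top x))$. Suppose that $\omega=\max_{\|v\|=1}\min_ia_i^\top v$ is positive, and let $v_*$ attain the maximum. Under Assumptions 2.2 and 4.1, $X_k/\|X_k\|\to v_*$ almost surely.*

**Proof.** Here $f_{\rm low}=0$ is not attained, so $\|y(t)\|\to\infty$. By Theorems 3.1 and 4.1, almost surely $X_k$ stays at a bounded distance from $y(t_{f(X_k)})$, and $t_{f(X_k)}\to\infty$. It suffices to show that $y(t)/\|y(t)\|\to v_*$. This is known, and we recall the argument of [12].

Fix $b>1$. For large $t$,

$$f(b\|y\|v_*)\le N\mathrm{e}^{-b\omega\|y\|}\le\ln\big(1+\mathrm{e}^{-\omega\|y\|}\big)\le f(y).$$

By convexity, $(y')^\top(b\|y\|v_*-y)\ge0$, that is, $\frac{d}{dt}\|y\|\le b\,v_*^\top y'$. Integration gives $\liminf_tv_*^\top y/\|y\|\ge1/b$, and we let $b$ tend to $1$. □

### 4.2 Global rate (without bounded level sets)

Fix a point $z$, an accuracy $\epsilon$ with $0<\epsilon<\delta_0=f(x_0)-f(z)$, and $r\ge18$. Define

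$$R=\|x_0-z\|+r\sqrt{mV},\qquad \eta=\min\left\{\frac{2\kappa}{(c+\nu)R},\,\frac{\alpha_{\max}}{\gamma\delta_0}\right\},$$

$$B=\frac{2\gamma^2}{p_0c\,\theta^2\eta^2\epsilon}+\frac{|\ln(\alpha_0/(\eta\delta_0))|+\ln(\delta_0/\epsilon)}{\ln(1/\theta)}+2 .$$

The following lemma adapts the counting argument of [10, Lemma 4.2] to a moving threshold, which (11) provides. It is proved in Appendix A.

**Lemma 4.1** *If a realization satisfies $\mathcal{E}\le r\sqrt{mV}$ and $f(x_k)>f(z)+\epsilon$, then $\sum_{l<k}Z_l\le p_0k+B$.*

**Theorem 4.2** *Under Assumptions 2.1, 2.2, and 4.1, for every $k\ge2B/(p-p_0)$,*

$$\mathbb{P}\big(f(X_k)\le f(z)+\epsilon\big)\ge1-\exp\left(-\frac{nr^2}{40}\right)-\exp\left(-\frac{(p-p_0)^2}{8p}k\right).$$

**Proof.** By Lemma 4.1, if $f(X_k)>f(z)+\epsilon$, then either $\mathcal{E}>r\sqrt{mV}$ or $\sum_{l<k}Z_l\le(p+p_0)k/2$. Apply (9) and (F3). □

Suppose that $f$ has a minimizer $z$ at distance $D$ from $x_0$, so that $\Delta\le\nu D^2/2$. Take $\alpha_{\max}=\infty$ and regard $m,\gamma,\theta,r$ as constants. Apart from the additive logarithmic terms in $B$, Theorem 4.2 then requires

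$$\mathcal{O}\left(\frac{(c+\nu)^2}{c}\left[\Big(1+\frac\nu c\Big)D^2+\alpha_0^2\right]\frac n\epsilon\right)$$

function evaluations. This is $\mathcal{O}(n\nu D^2/\epsilon)$ when $c$ is of the order of $\nu$ and $\alpha_0=\mathcal{O}(D)$, which is the order of the non-accelerated finite-difference method in [15].

## 5 Discussion of sharpness

Both results of this section use the same functions. For $\Delta>0$, define $\psi_\Delta$ by $\psi_\Delta(0)=0$ and

$$\psi_\Delta'(t)=\min\{1,\max\{0,t/\Delta+3/2\}\}.$$

Then $\psi_\Delta$ is convex, $\psi_\Delta(t)=t$ for $t\ge-\Delta/2$, and $\min\psi_\Delta=-\Delta$. Given a unit vector $u$ and $M>0$, we take

$$f(x)=\psi_\Delta(Mu^\top x),\qquad x_0=0. \tag{12}$$

This function is convex, has a Lipschitz gradient, and has initial gap $\Delta$. Its flow stays on the line $\mathbb{R}u$.

### 5.1 The order of the radius

The term $\Delta/c$ in $V$ is needed in every dimension $n\ge2$, however small the initial step size is.

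**Proposition 5.1** *Consider paired polling with $n\ge2$, $\gamma>1$, and $\alpha_{\max}=\infty$. Let $\Delta>0$ and suppose that $\alpha_0\le b=\frac{\gamma-1}{30\gamma}\sqrt{\Delta/c}$. For (12) with $M=\sqrt{nc\Delta}$,*

$$\mathbb{P}\left(\mathcal{E}\ge\frac{\gamma-1}{120\gamma^2}\sqrt{\frac\Delta c}\right)\ge\frac14 .$$

**Proof.** Let $J$ be the largest integer with $\gamma^J\alpha_0\le b$. Then $\sum_{k\le J}\gamma^k\alpha_0\le\sqrt{\Delta/c}/30$. The variables $\omega_k=|u^\top\mathfrak{d}_k|$ satisfy $\mathbb{E}(\omega_k^2)=1/n$, and $\mathbb{P}(\omega_k\le t)\le t\sqrt n$ by [10, (52)]. Consider the three events

$$\{M\omega_k>c\gamma^k\alpha_0/2\ \text{ for all }k\le J\},\qquad\Big\{M\sum_{k\le J}\gamma^k\alpha_0\omega_k\le\Delta/2\Big\},\qquad\{\omega_J^2\le3/4\}.$$

The first fails with probability at most $1/60$, by a union bound. The other two fail with probabilities at most $1/15$ and $2/3$, by Markov's inequality. All three therefore hold with probability at least $1/4$.

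When they hold, induction shows that iterations $0,\dots,J$ are successful, with $\alpha_k=\gamma^k\alpha_0$, and that their iterates remain where $f$ is linear. The component of $X_{J+1}-X_J$ orthogonal to $u$ has length at least $\alpha_J/2\ge b/(2\gamma)$. Hence $X_J$ or $X_{J+1}$ is at distance at least $b/(4\gamma)$ from $\mathbb{R}u$. □

### 5.2 The role of the uniform distribution

Consider paired polling in which the $\mathfrak{d}_k$ are independent with a common law $\mu$ on the unit sphere. On a convex function at most one of $\pm\mathfrak{d}_k$ is acceptable, so there is no loss in taking $\mu$ symmetric under $d\mapsto-d$.

**Theorem 5.1** *Let $n\ge2$, and fix the parameters of Algorithm 2.1 with $\gamma>1$ and $\alpha_{\max}<\infty$. If $\mu$ is symmetric and $\mu\ne\sigma$, then there is a sequence of problems of the form (12) along which $\mathcal{E}/\sqrt V\to\infty$ in probability.*

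**Proof.** Let $h(u)=\int|u^\top d|\,d\mu(d)$. A finite even measure on the sphere is determined by this function, its cosine transform [17, Section 3.5]. Since $\mu\ne\sigma$, the Lipschitz function $h$ is not constant on the sphere.

By Fubini's theorem, $\mu(u^\perp)=0$ for $\sigma$-almost every $u$. At such a point $h$ is differentiable, with $\nabla h(u)=\int\operatorname{sign}(u^\top d)\,d\;d\mu(d)$. The sphere is connected, so the tangential part of $\nabla h$ cannot vanish almost everywhere. We can thus choose orthogonal unit vectors $u$ and $v$ with

$$\mu(u^\perp)=0,\qquad b=\int\operatorname{sign}(u^\top d)\,v^\top d\;d\mu(d)>0 .$$

Write $a=\alpha_{\max}$ and $j=\lceil\ln(1/\theta)/\ln\gamma\rceil$. Call iteration $k$ *bad* if $M|u^\top\mathfrak{d}_k|\le ca/2$. These events are independent and have a common probability $q$, which tends to $0$ as $M\to\infty$. Fix $M$ so that $2(j+1)q\le b/2$.

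For each $K\geq1$, take $\Delta=2MaK$ in (12). All trial points of the first $K$ iterations then lie where $f$ is linear. Each of these iterations that is not bad is successful, with step $-\alpha_k\operatorname{sign}(u^\top\mathfrak{d}_k)\mathfrak{d}_k$.

Consider the non-negative integer $J_k=\lceil\log_\gamma(a/\alpha_k)\rceil$. A bad iteration raises it by at most $j$. Any other iteration lowers it by one if $\alpha_k<a$, and leaves it at zero if $\alpha_k=a$. Let $N_K$ be the number of bad iterations among the first $K$. Then all but at most $J_0+(j+1)N_K$ of the first $K$ steps equal $-a\operatorname{sign}(u^\top\mathfrak{d}_k)\mathfrak{d}_k$, and so

$$-v^\top X_K\ge a\sum_{k<K}\operatorname{sign}(u^\top\mathfrak{d}_k)\,v^\top\mathfrak{d}_k-2a\,[J_0+(j+1)N_K].$$

By the law of large numbers, the right-hand side divided by $K$ tends to $a[b-2(j+1)q]\ge ab/2$. Since the flow lies in $v^\perp$, we have $\mathcal{E}\ge abK/4$ with probability tending to one. On the other hand, $V=\mathcal{O}(K)$. □

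If $\mu$ has a density at most $2$ with respect to $\sigma$, then $\mu\{d:|v^\top d|<\tau/\sqrt n\}\le2\tau$ for every unit vector $v$. For small $\tau$, such pairs satisfy the probabilistic descent condition of [10] with $p>p_0$ and $\kappa=\tau/\sqrt n$. Theorem 5.1 therefore shows that this condition alone does not imply a bound like (9).

## 6 Concluding remarks

Probabilistic descent governs how fast direct search moves down through the level sets. For convex functions, uniform directions also govern where it crosses them, namely near the gradient flow and within a radius set by the sufficient decrease condition. For smooth convex functions, combining the two properties gave convergence of the iterates, the location of their limit, and a global rate in terms of the initial distance.

### Open issues

Identity (8) relies on accepting the first acceptable direction. If the best of several independent directions is taken instead, the accepted direction is no longer uniform on $\Omega_k$, and we do not know whether Theorem 3.1 persists. We also do not know whether the factor $\sqrt m$ in the radius is necessary, or whether Theorem 5.1 holds without a cap on the step size.

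## A Proof of Lemma 4.1

**Proof.** For $l\le k$, let $\delta_l=f(x_l)-f(z)>\epsilon$ and $a_l=\eta\delta_l$. The sequence $\{a_l\}$ is non-increasing, and $\gamma a_0\le\alpha_{\max}$. By convexity and (11), $\|\nabla f(x_l)\|\ge\delta_l/R$. Hence, by (F1), iteration $l$ is successful if $Z_l=1$ and $\alpha_l<a_l$.

Among the iterations $l<k$, let

- $N_1$ count the successful ones with $\alpha_l<a_l$,
- $N_2$ count the successful ones with $\alpha_l\ge\theta a_l/\gamma$,
- $N_3$ count the unsuccessful ones with $\alpha_l\ge a_l$.

Then $\sum_{l<k}Z_l\le N_1+N_2+N_3$. We write $\ln_+$ for the positive part of the logarithm.

Each iteration counted by $N_1$ multiplies the step size by exactly $\gamma$, and every other iteration multiplies it by at least $\theta$. If $N_1>0$, the step size just after the last such iteration is less than $\gamma a_0$. Thus $\alpha_0\gamma^{N_1}\theta^{k-N_1}\le\gamma a_0$, which gives

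$$N_1\le p_0k+1+\frac{\ln_+(a_0/\alpha_0)}{\ln(1/\theta)}. \tag{13}$$

This inequality is also true when $N_1=0$.

Let $H=c\theta^2\eta^2/(2\gamma^2)$. At an iteration counted by $N_2$, sufficient decrease gives $\delta_l-\delta_{l+1}\ge H\delta_l^2\ge H\delta_l\delta_{l+1}$, so $1/\delta_l$ increases by at least $H$. It never decreases and remains below $1/\epsilon$. Therefore

$$N_2\le\frac1{H\epsilon}. \tag{14}$$

Finally, let $U_l=\ln_+(\alpha_l/(\theta a_l))$. Then

$$U_{l+1}\le\ln_+\frac{\alpha_{l+1}}{\theta a_l}+\ln\frac{\delta_l}{\delta_{l+1}} .$$

The first term on the right equals $U_l-\ln(1/\theta)$ at an iteration counted by $N_3$. It is at most $U_l+\ln\gamma$ at one counted by $N_2$. It is at most $U_l$ at the remaining unsuccessful iterations, and zero at the remaining successful ones. Summing over $l<k$ and using $U_k\ge0$, we obtain

$$N_3\le1+\frac{\ln_+(\alpha_0/a_0)+\ln(\delta_0/\epsilon)+N_2\ln\gamma}{\ln(1/\theta)}. \tag{15}$$

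Since $1+\ln\gamma/\ln(1/\theta)=1/p_0$, inequalities (13)–(15) give $N_1+N_2+N_3\le p_0k+B$. □
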